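# OPTIMAL ORDERS OF CONVERGENCE FOR THE PROXIMAL GRADIENT $\mathcal{VU}$-METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient $\mathcal{VU}$-method of Liu, Sagastizábal and Solodov minimizes a convex sum $f=q+h$ using the gradient of $q$ and the proximal mapping of $h$. We determine its worst-case local R-order and show that no deterministic method based on that mapping has a higher one. We assume that $0\in\operatorname{ri}\partial f(\bar x)$ at the minimizer $\bar x$, that the $\mathcal U$-Lagrangian has a positive definite Hessian there with a Newton-type remainder, and that the $\mathcal U$-step uses matrices of Newton accuracy. Partial smoothness is not assumed. The optimal order per proximal evaluation is $3/2$ for bounded prox-parameters. It is $(5+\sqrt{57})/8\approx1.569$ for unrestricted ones, attained by a new rule that drives them to infinity. It is the golden ratio when $\nabla^2q$ does not couple the subspaces $\mathcal U$ and $\mathcal V$. The lower bounds hold in $\mathbb R^4$, even if the $\mathcal U$-Lagrangian is exactly quadratic and the method is given both subspaces and the $\mathcal U$-Hessian.

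**Key words.** $\mathcal{VU}$-decomposition, proximal gradient method, $\mathcal U$-Lagrangian, order of convergence, oracle complexity

**MSC codes.** 49J52, 65K05, 90C25, 90C53, 90C60

## 1. Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f=q+h, \tag{1.1}$$
where $q$ is convex and $C^2$ with $\beta$-Lipschitz gradient, $\beta>0$, and $h:\mathbb R^n\to\mathbb R$ is convex and accessed through its proximal mapping.

The $\mathcal{VU}$-theory of [6] splits $\mathbb R^n$, at a minimizer $\bar x$, into a subspace $\mathcal V$ along which $f$ has a kink and its orthogonal complement $\mathcal U$. Minimizing $f$ along $\mathcal V$ produces the $\mathcal U$-Lagrangian, to which Newton steps can be applied. This idea underlies the bundle method of [10], and [11] relates it to Riemannian Newton and SQP methods. For partly smooth functions [7], proximal gradient steps identify the active manifold, and Riemannian Newton steps on it give quadratic convergence [2]. The relation between the corresponding Hessians is studied in [8]. Fast local convergence is also known for semismooth proximal mappings [15], and for higher-order cutting-plane models of finite max-type functions [5].

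The Proximal Gradient $\mathcal{VU}$-method (PGVU) of Liu, Sagastizábal and Solodov [9] asks for no manifold. Its superlinear analysis uses the condition $0\in\operatorname{ri}\partial f(\bar x)$, a positive definite partial $\mathcal U$-Hessian at the single point $\bar x$, and a Dennis–Moré condition. To this end, [9] treats the $\mathcal V$-component $g_v$ of a subgradient as a second variable of the $\mathcal U$-Lagrangian. No order of convergence is given there.

One might expect order 2 when the $\mathcal U$-Lagrangian is smooth and its Hessian is used exactly. We show that this is false for PGVU and for every other deterministic method based on the proximal mapping of $h$. Under Assumption 2.1 below, the optimal local R-order per proximal evaluation is given by the following table.

| Setting | Prox-parameters | Smooth term | $\theta$ | Optimal order $\tau$ |
|---|---|---|---|---|
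| (I) | $0<\mu\le\mu_{\max}$ | general | $0$ | $3/2$ |
| (II) | any $\mu>0$ | general | $1/2$ | $(5+\sqrt{57})/8$ |
| (III) | any $\mu>0$ | decoupled, see (2.2) | $1$ | $(1+\sqrt5)/2$ |

In each row, $\tau$ is the positive root of
$$2\tau^2=(3-\theta)\tau+2\theta. \tag{1.2}$$
Theorem 3.2 shows that PGVU attains these orders if its matrices have the Newton accuracy (3.2). In setting (II) this takes a new rule for $\mu$. Theorem 4.1 gives the matching lower bounds. Thus PGVU is order-optimal in setting (I), which is that of [9], and we obtain the exact gain from leaving that setting.

The three numbers have a common source. Informally, let $e_k$ be the current error. A $\mathcal U$-step leaves an error $e_k\|g_v\|^{1/2}$. The $\mathcal V$-component of the current iterate is in error by $e_{k-1}^2$, so $\|g_v\|$ is of size $\mu e_{k-1}^2+e_k/\mu$, and the second term is absent in the decoupled case. The best admissible $\mu$ leads to (1.2). The main work is to show that memory, function values and higher derivatives cannot improve on this recursion.

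The study of maximal orders goes back to [16, 3], for smooth equations. A lower bound of the form $\Omega(\log\log(1/\varepsilon))$ for second-order methods in smooth convex optimization is proved in [1]. We use the resisting-oracle principle of [12]. Our hard functions are inspired by [9, Example 2.2], where the $\mathcal V$-minimizers depend on $g_v$. We know of no earlier determination of the optimal order under the hypotheses of the $\mathcal{VU}$-theory.

Section 2 estimates the dependence of the $\mathcal U$-Lagrangian on its second variable. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses the scope of the results.

**Notation.** Norms are Euclidean, $t^+=\max\{0,t\}$, and
$$\operatorname{prox}_{h,\mu}(z)=\arg\min_x\{h(x)+\tfrac\mu2\|x-z\|^2\}.$$
The orthogonal projectors onto $\mathcal U$ and $\mathcal V$ are $P_{\mathcal U}$ and $P_{\mathcal V}$, and we write $x_u=P_{\mathcal U}x$, $x_v=P_{\mathcal V}x$. Orders of convergence are R-orders [13]. The letter $C$ denotes constants that may change from line to line.

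## 2. The $\mathcal U$-Lagrangian and its second variable

Let $\bar x$ minimize $f$. Then $\mathcal V=\operatorname{span}\partial f(\bar x)$ and $\mathcal U=\mathcal V^\perp$. The bivariate $\mathcal U$-Lagrangian of [9] is
$$L_U(u,g_v)=\inf_{w\in\mathcal V}\{f(\bar x+u+w)-\langle g_v,w\rangle\},\qquad u\in\mathcal U,\ g_v\in\partial f(\bar x).$$
We write $L=L_U(\cdot,0)$.

**Assumption 2.1.**

(i) $0\in\operatorname{ri}\partial f(\bar x)$. That is, $\partial f(\bar x)$ contains the ball of $\mathcal V$ centered at $0$ with some radius $\eta>0$.

(ii) There are a positive definite operator $H$ on $\mathcal U$ and constants $c_0,t_0>0$ such that
$$\|a-Hu\|\le c_0\|u\|^2\quad\text{for all }\|u\|\le t_0,\ a\in\partial L(u). \tag{2.1}$$

Condition (ii) holds if $L$ has a Lipschitz Hessian near $0$ that is positive definite at $0$. This is the classical hypothesis for quadratic convergence of Newton's method on $L$.

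We call $q$ *decoupled* if, for some $c_1$,
$$\|P_{\mathcal V}\nabla^2q(x)P_{\mathcal U}\|\le c_1\|x-\bar x\|\quad\text{for all }\|x-\bar x\|\le t_0. \tag{2.2}$$
The case $q=0$ is an example.

The next proof uses the balancing argument familiar from the Brøndsted–Rockafellar theorem [4].

**Lemma 2.2 (square-root estimate).** *Let Assumption 2.1(i) hold. Suppose that $\|a-Hu\|\le\phi(\|u\|)\|u\|$ for small $u$ and all $a\in\partial L(u)$, where $\phi$ is nondecreasing and $\phi(t)\to0$ as $t\downarrow0$. Let $u\in\mathcal U$, $v\in\mathcal V$ and $g\in\partial f(\bar x+u+v)$. If $u$ and $g_v$ are small enough, then*
$$\|v\|\le C\|u\|^2,\qquad \|g_u-Hu\|\le C\|u\|\big(\phi(2\|u\|)+\|g_v\|^{1/2}\big). \tag{2.3}$$

*Proof.* Normalize $f(\bar x)=0$. Then $f(\bar x+u+w)\ge\eta\|w\|$ for $w\in\mathcal V$. So the infimum defining $L(u)$ is attained at some $w(u)$, and $\eta\|w(u)\|\le L(u)\le C\|u\|^2$ for small $u$. The subgradient inequality gives, for $u'\in\mathcal U$,
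$$L(u')\ge f(\bar x+u+v)+\langle g_u,u'-u\rangle+\langle g_v,w(u')-v\rangle. \tag{2.4}$$
Taking $u'=u$ and $\|g_v\|\le\eta/2$ yields $L(u)\ge\frac\eta2\|v\|-\frac12L(u)$, which proves the first estimate.

If $u=0$, then $v=0$ and $g\in\mathcal V$, so the second estimate holds. Otherwise take a unit vector $d\in\mathcal U$, a number $0<t\le\|u\|$, and $a\in\partial L(u+td)$. Since $f(\bar x+u+v)\ge L(u)$, inequality (2.4) gives
$$t\langle g_u,d\rangle\le L(u+td)-L(u)+C\|g_v\|\|u\|^2\le t\langle a,d\rangle+C\|g_v\|\|u\|^2 .$$
Hence
$$\langle g_u-Hu,d\rangle\le\|H\|t+2\phi(2\|u\|)\|u\|+C\|g_v\|\|u\|^2/t .$$
Choose $t=\|u\|\|g_v\|^{1/2}$, or let $t\downarrow0$ if $g_v=0$. ∎

By [9, Theorem 2.5], for $g_v\in\operatorname{ri}\partial f(\bar x)$ every element of $\partial_uL_U(u,g_v)$ is the $\mathcal U$-component of a subgradient of $f$, at a point $\bar x+u+v$, whose $\mathcal V$-component is $g_v$. By (2.3) it therefore equals $Hu+o(\|u\|)$ as $(u,g_v)\to0$. So when $0\in\operatorname{ri}\partial f(\bar x)$, an ordinary $\mathcal U$-Hessian for the subgradient $0$ is automatically a partial $\mathcal U$-Hessian in the sense of [9, Definition 4.1]. In particular, Assumption 2.1 implies the hypotheses that [9, Theorem 4.6] places on $f$.

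For partly smooth $f$, formula (4.2) of [9] makes $L_U$ locally affine in $g_v$, and $\|g_v\|^{1/2}$ can be replaced by $\|g_v\|$. The square root is what separates our class from that one.

## 3. The algorithm and its local convergence

### 3.1. One iteration

When $\mu_k\ge\beta$, the backtracking in [9] is never triggered, and an iteration of PGVU makes one proximal evaluation:
$$\begin{aligned}
p^k&=\operatorname{prox}_{h,\mu_k}\big(x^k-\nabla q(x^k)/\mu_k\big),\\
g^k&=\mu_k(x^k-p^k)+\nabla q(p^k)-\nabla q(x^k)\in\partial f(p^k),\\
x^{k+1}&=p^k-B_kg^k .
\end{aligned} \tag{3.1}$$
Here $B_k$ stands for the matrix $U_kQ_kU_k^\top$ of [9]. We require *Newton accuracy*:
$$\|B_k-W\|\le c_2\|x^k-\bar x\|,\qquad W:=P_{\mathcal U}H^{-1}P_{\mathcal U}. \tag{3.2}$$
In this section, constants and thresholds depend only on $\eta,H,c_0,c_1,c_2,t_0,\beta$ and, in Theorem 3.2, on $\mu_0$ and $\mu_{\max}$.

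Put $e_k=\|x^k-\bar x\|$ and $d_k=\|(x^k-\bar x)_v\|$.

**Lemma 3.1.** *Let Assumption 2.1 and (3.2) hold. There is $t_1>0$ such that, whenever $\mu_k\ge\beta$ and $\mu_ke_k\le t_1$,*
$$\|g^k\|\le2\mu_ke_k,\qquad\|g^k_u\|\le Ce_k,\qquad \|g^k_v\|\le C\big(\mu_k(d_k+e_k^2)+e_k/\mu_k\big), \tag{3.3}$$
$$e_{k+1}\le C\|g^k\|\big(e_k+\|g^k_v\|^{1/2}\big),\qquad d_{k+1}\le C\|g^k\|e_k. \tag{3.4}$$
*If $q$ is decoupled, the term $e_k/\mu_k$ can be omitted.*

*Proof.* Drop the index $k$. The proximal gradient mapping is nonexpansive and fixes $\bar x$, so $\|p-\bar x\|\le e$. Let $A$ be the mean of $\nabla^2q$ on the segment $[p,x]$. Then $0\preceq A\preceq\beta I$ and
$$g=(\mu I-A)(x-p), \tag{3.5}$$
which gives $\|g\|\le2\mu e$.

Write $p=\bar x+u+v$. For small $t_1$, Lemma 2.2 applies with $\phi(t)=c_0t$. As $H$ is positive definite, it gives $\|g_u\|\le C\|u\|\le Ce$ and $\|u\|\le C\|g\|$.

The $\mathcal U$-component of (3.5) now yields $\|(x-p)_u\|\le Ce/\mu$. Also $\|(x-p)_v\|\le d+Ce^2$ by (2.3). The $\mathcal V$-component of (3.5) gives
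$$\|g_v\|\le\mu\|(x-p)_v\|+\|P_{\mathcal V}AP_{\mathcal U}\|\,\|(x-p)_u\| .$$
This proves (3.3). In the decoupled case the last term is at most $Ce^2/\mu\le C\mu e^2$.

Finally, the new iterate minus $\bar x$ equals $v+(u-H^{-1}g_u)+(W-B)g$. Estimates (3.4) follow from (2.3), (3.2) and $\|u\|\le\min\{e,C\|g\|\}$. ∎

### 3.2. Choice of the prox-parameter

In settings (I) and (III), take any $\mu_k\in[\beta,\mu_{\max}]$. In setting (II), take $\mu_0\ge\beta$ and
$$\mu_{k+1}=\mu_0\max\{1,\|g^k\|^{\tau/2-1}\},\qquad \tau=\tfrac{5+\sqrt{57}}8 . \tag{3.6}$$
If $g^k=0$, then $p^k$ is a minimizer and the method stops.

Rule (3.6) sends the proximal step size $1/\mu_k$ to zero. This is the opposite of the classical way to accelerate proximal iterations [14].

**Theorem 3.2 (upper bounds).** *Let Assumption 2.1 and (3.2) hold, together with (2.2) in setting (III). Choose $\mu_k$ as above, and let $\tau$ be the order of the setting. There is $\rho>0$ such that $\|x^0-\bar x\|\le\rho$ implies*
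$$\|x^k-\bar x\|\le2^{-\tau^k}\quad\text{for all }k.$$

*Proof.* Let $a_k=2^{-\tau^k}$ and let $\xi\in(0,1)$ be small. We prove by induction that
$$e_k\le\xi a_k,\qquad\|g^k_v\|\le\xi a_k^{2\tau-2},\qquad\mu_ke_k\le t_1. \tag{3.7}$$
For $k=0$ this holds if $\rho$ is small.

Assume (3.7). Since $1\le2\tau-2<2$, Lemma 3.1 gives
$$\|g^k\|\le C\xi a_k,\qquad e_{k+1}\le C\xi^{3/2}a_{k+1},\qquad d_{k+1}\le C\xi^2a_k^2,\qquad e_{k+1}\le C\|g^k\| .$$
So the first inequality in (3.7) propagates. The third also does: $\mu_{k+1}e_{k+1}$ is at most $\mu_{\max}\xi$ in (I) and (III), and at most $C\|g^k\|^{\tau/2}$ in (II). We can therefore apply (3.3) at index $k+1$.

In (I), $\|g^{k+1}_v\|\le Ce_{k+1}\le C\xi^{3/2}a_{k+1}$, and $2\tau-2=1$.

In (III), $\|g_v^{k+1}\|\le C(d_{k+1}+e_{k+1}^2)\le C\xi^2a_k^2$, and $\tau(2\tau-2)=2$.

In (II), $\|g^k\|\le1$ for small $\xi$, and (3.4) and (3.6) give
$$\|g_v^{k+1}\|\le C\|g^k\|^{\tau/2}\big(e_k+\|g^k\|\big)+Ce_{k+1}\|g^k\|^{1-\tau/2}\le C\xi^{3/2}a_k^{1+\tau/2}.$$
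Here $\tau(2\tau-2)=1+\tau/2$.

In all three cases, $\|g_v^{k+1}\|\le C\xi^{3/2}a_{k+1}^{2\tau-2}$. Taking $\xi$ small closes the induction. ∎

**Remark 3.3.** We do not use the global statement [9, Theorem 3.3], which needs a safeguard. Take $q(x)=x^2/2$, $h(x)=|x|$, $\mu_k=3$, $B_k=1$ and $x^0=1$. Then $p^0=1/3$, $g^0=4/3$ and $x^1=-1$, so the iterates alternate between $1$ and $-1$.

## 4. Lower bounds for proximal methods

### 4.1. The oracle and the main result

A *proximal method* is a deterministic procedure that knows $q$, $\mathcal U$, $\mathcal V$ and $H$. At its $k$-th call, $k\ge1$, it chooses a point $z^k$ and a parameter $\mu_k>0$. It receives $p^k=\operatorname{prox}_{h,\mu_k}(z^k)$ and the germ of $h$ at $p^k$. The germ determines $h(p^k)$, the whole set $\partial h(p^k)$, and all derivatives or $\mathcal{VU}$-objects that exist at $p^k$. After $k\ge0$ calls, the method outputs an arbitrary point $x^k$.

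Memory and computation are unlimited. In setting (I) we require $\mu_k\le\mu_{\max}$. PGVU with $B_k=W$ is a proximal method.

From now on $x=(u,v)\in\mathbb R^2\times\mathbb R^2$, and
$$q(x)=\sum_{i=1}^2\frac{\alpha_i}2\big(u_i^2+v_i^2+2\kappa u_iv_i\big),\qquad\alpha_1=\tfrac14,\quad\alpha_2=\tfrac1{16}. \tag{4.1}$$
We take $\kappa=1$ in settings (I) and (II), and $\kappa=0$ in setting (III). In all cases $0\preceq\nabla^2q\preceq\frac12I$.

**Theorem 4.1 (lower bounds).** *Fix a setting, with order $\tau$, and let $T$ be sufficiently large, depending only on the setting and on $\mu_{\max}$. For every proximal method there is a convex $h:\mathbb R^4\to\mathbb R$ such that $f=q+h$ has the following properties.*

(i) *It has a unique minimizer $\bar x$, and $\|\bar x\|\le e^{-T}$. Moreover, $\mathcal V=\{0\}\times\mathbb R^2$, and $\partial f(\bar x)$ contains the unit ball of $\mathcal V$.*

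(ii) *$L(u)=f(\bar x)+\frac12\|u\|^2$ for all $u\in\mathcal U$.*

(iii) *The outputs of the method satisfy $\|x^k-\bar x\|\ge\exp(-T\tau^{k+1})$ for all $k\ge0$.*

Properties (i) and (ii) give Assumption 2.1 with constants independent of $T$ and of the method. For large $T$, Theorem 3.2 therefore applies to all such functions, from $x^0=0$ and with $B_k=W$.

**Corollary 4.2.** *Fix a setting and a large $T$, with $\mu_{\max}\ge\frac12$. Consider the class of functions $q+h$, with $q$ as in (4.1) and $h$ convex, that satisfy* (i) *and* (ii)*. The least number of calls with which a proximal method can guarantee $\|x^k-\bar x\|\le\varepsilon$ on this class is*
$$\log_\tau\log(1/\varepsilon)+O(1)\qquad(\varepsilon\downarrow0).$$

The rest of the section proves Theorem 4.1. At each call we move a provisional minimizer and a provisional surface of $\mathcal V$-minimizers. The move is chosen so that the proximal point misses a thin tube around that surface. We then add a convex piece that fixes $f$ near the proximal point and leaves $f$ undecided inside the tube.

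### 4.2. A family of convex functions

**Scales.** For $k\ge0$ put
$$a_k=\exp(-T\tau^k),\qquad K_k=T^{(1.1)^k},\qquad\delta_k=2^{-k}.$$
For $k\ge1$ put
$$\begin{gathered}
R_k=K_k^{10}a_k,\qquad b_k=K_k^{10}a_{k-1}^2,\qquad\sigma_k=K_k^{-0.95},\\
r_k=K_k^9a_k,\qquad\gamma_k=K_k^9a_k^{2\tau-2},\qquad\omega_k=r_k^2/K_k^2,\qquad D_k=K_kR_{k+1}^{1/3}.
\end{gathered}$$
The first three are the sizes of the moves at call $k$.

Write $A\ll A'$ if $A/A'\to0$ as $T\to\infty$, uniformly in $k\ge1$ and in all other variables. Constants $C$ and $O(\cdot)$ are absolute in the rest of this section.

For fixed $t,N>0$ we have $a_k^t\ll K_k^{-N}$ and $K_k^{-t}\ll\delta_k$. Each of the seven sequences is $\ll1$, and each of its terms is $\ll$ the preceding one. Comparing first the powers of $a_k$, and then those of $K_k$, we obtain
$$\omega_k\ll b_k\ll r_k\ll R_k,\qquad\gamma_k\le r_k,\qquad R_k^2\ll b_k\sigma_k,\qquad K_k^{-1}\ll\sigma_k, \tag{4.2}$$
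$$b_{k+1}+R_{k+1}^2\ll\delta_k\omega_k,\qquad\sigma_{k+1}+K_{k+1}^{-1}\ll\delta_k/K_k,\qquad K_kR_{k+1}\ll\delta_k\omega_k^{1/2}, \tag{4.3}$$
$$R_{k+1}^2+R_{k+2}D_{k+1}\ll\gamma_k\omega_k,\qquad K_kR_{k+2}\ll\gamma_k\omega_k^{1/2}. \tag{4.4}$$
For (4.3), note that $b_{k+1}=K_k^{11}a_k^2$, $\omega_k=K_k^{16}a_k^2$ and $\sigma_{k+1}=K_k^{-1.045}$. For (4.4), note that $\gamma_k\omega_k=K_k^{25}a_{k+1}^2$ and $R_{k+1}^2=K_k^{22}a_{k+1}^2$. Also $R_{k+2}D_{k+1}\le K_k^{18}a_{k+1}^{4\tau/3}$, where $4\tau/3\ge2$, and $\tau^2>2\tau-1$.

Finally, (1.2) gives
$$b_k^\theta R_k^{1-\theta}=K_k\gamma_k. \tag{4.5}$$

**Admissible sequences.** Consider triples $(\bar x^k,s^k,u^k)$, $k\ge0$, with $\bar x^k=(\bar u^k,\bar v^k)\in\mathbb R^4$ and $s^k,u^k\in\mathbb R^2$. Such a sequence is *admissible* if it vanishes at $k=0$ and
$$\|\bar u^k-\bar u^{k-1}\|\le3R_k,\qquad\|\bar v^k-\bar v^{k-1}\|\le3b_k,\qquad\|s^k-s^{k-1}\|\le3\sigma_k .$$
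The points $u^k$ are arbitrary. A finite admissible sequence can be extended by repeating its last term.

The limits $\bar x=\bar x^\infty=(\bar u,\bar v)$ and $s^\infty$ exist. For $0\le k<m\le\infty$,
$$\|\bar x^m-\bar x^k\|\le4R_{k+1},\qquad\|\bar v^m-\bar v^k\|\le4b_{k+1},\qquad\|s^m-s^k\|\le4\sigma_{k+1}. \tag{4.6}$$
In particular, $\|s^m\|\ll1$.

Put $\pi^0=0$. For $k\ge1$, put $\pi^k=u^k$ if $\|u^k-\bar u^k\|\le D_k$, and $\pi^k=\bar u^k$ otherwise. Define
$$\Lambda_0(u)=\tfrac12\|u\|^2,\qquad\Lambda_k(u)=\Lambda_{k-1}(u)-\langle\bar u^k-\bar u^{k-1},u-\pi^{k-1}\rangle .$$
Thus $\Lambda_k$ equals $\frac12\|u-\bar u^k\|^2$ plus a constant, and it agrees with $\Lambda_{k-1}$ at $\pi^{k-1}$.

**The pieces.** The convex function $\psi(x)=(1+\|x\|^2)^{1/2}-1$ satisfies
$$\begin{gathered}
\|x\|^2=\psi^2+2\psi,\qquad\psi\ge\tfrac13\min\{\|x\|,\|x\|^2\},\\
\|\nabla\psi\|\le\min\{1,\|x\|,\sqrt{2\psi}\},\qquad0\preceq\nabla^2\psi\preceq(1+\psi)^{-1}I .
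\end{gathered}$$
For $k\ge1$ define the following functions of $x=(u,v)$:
$$\begin{gathered}
\psi_k=\psi(x-\bar x^k),\qquad\Phi_k=v-\bar v^k-\psi_ks^k,\qquad y_k=\|\Phi_k\|,\\
w_k=\psi_k/K_k+\omega_k,\qquad n_k=K_kw_k,\qquad G_k=\gamma_kw_k+\delta_kw_k^2,\qquad E_k=(1+\delta_k)y_k-n_k/16,
\end{gathered}$$
and
$$F_k=\Lambda_k+(\tfrac12+\delta_k)y_k^2+\gamma_ky_k-G_k+E_k^+,\qquad M_k=F_k-\tfrac18\|u-u^k\|^2 .$$
Note that $F_k$ does not depend on $u^k$.

The provisional surface is $\{\Phi_k=0\}$, and $w_k$ measures the width of the tube around it. The term $-G_k$ leaves room for later moves. The term $E_k^+$ creates the kink along $\mathcal V$ in the limit.

We use the index $\infty$ for limits as $k\to\infty$. So $\delta_\infty=\gamma_\infty=r_\infty=w_\infty=0$, $n_\infty=\psi_\infty$, and $F_k\to F_\infty$ locally uniformly. Set
$$f_k=\max_{1\le j\le k}M_j,\qquad f=\max\Big\{F_\infty,\ \sup_{j\ge1}M_j\Big\},\qquad h=f-q,$$
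with $f_0=-\infty$. The *undecided set* at stage $k\le\infty$ is $X_k=Y_k\cup Z_k$, where
$$Y_k=\{\psi_k\le r_k^2,\ y_k\le r_k^2\},\qquad Z_k=\{y_k\le2w_k\}.$$

In the following lemmas, $T$ is large, the admissible sequence is arbitrary, and $\epsilon=1/100$.

**Lemma 4.3 (convexity).** *The functions $F_k-q$, $M_k-q$, $F_\infty-q$ and $h$ are finite and convex.*

*Proof.* The function $F_k$ is the maximum, over $\|\zeta\|\le1$ and $t\in\{0,1\}$, of the smooth functions
$$\Lambda_k+(\tfrac12+\delta_k)\|\Phi_k\|^2+\big(\gamma_k+t(1+\delta_k)\big)\langle\zeta,\Phi_k\rangle-G_k-tn_k/16. \tag{4.7}$$
We have $\|\Phi_k\|\le2(1+\psi_k)$ and $w_k\le1+\psi_k$. By the bounds on $\nabla\psi$ and $\nabla^2\psi$, the Hessian of (4.7) is
$$\operatorname{diag}\big(I,(1+2\delta_k)I\big)-\tfrac t{16}\nabla^2\psi_k+O(\|s^k\|+K_k^{-1})\succeq\tfrac34I .$$
Subtracting $q$ and $\frac18\|u-u^k\|^2$ lowers the Hessian by at most $\frac12I+\frac14I$. Limits and suprema preserve convexity. Finiteness follows from $M_k\le F_k\to F_\infty$. ∎

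**Lemma 4.4 (size of later moves).** *For $1\le k<m\le\infty$ and all $x$,*
$$\max\{|\psi_m-\psi_k|,\ |y_m-y_k|,\ w_m,\ r_m^2\}\le\epsilon\delta_kw_k, \tag{4.8}$$
$$|\Lambda_m-\Lambda_k|\le\epsilon\big(\|u-u^k\|^2+G_k\big). \tag{4.9}$$

*Proof.* Since $\psi_k\le K_kw_k$ and $w_k\ge\omega_k$,
$$\|x-\bar x^k\|\le\psi_k+\sqrt{2\psi_k}\le2K_kw_k/\omega_k^{1/2}. \tag{4.10}$$
By (4.3), (4.6) and (4.10), we obtain in turn
$$\begin{aligned}
|\psi_m-\psi_k|&\le4R_{k+1}(\|x-\bar x^k\|+4R_{k+1})\ll\delta_kw_k,\\
\|\Phi_m-\Phi_k\|&\le4b_{k+1}+4\sigma_{k+1}K_kw_k+|\psi_m-\psi_k|\ll\delta_kw_k,\\
w_m+r_m^2&\le2K_kw_k/K_{k+1}+2R_{k+1}^2\ll\delta_kw_k .
\end{aligned}$$
This proves (4.8).

For $j\ge k+1$ we have $\|\pi^j-\bar u^k\|\le D_{k+1}+4R_{k+1}$. Therefore
$$|\Lambda_m-\Lambda_k|\le3R_{k+1}\|u-\pi^k\|+4R_{k+2}\big(\|x-\bar x^k\|+4R_{k+1}+D_{k+1}\big).$$
The second term is $\ll\gamma_kw_k$, by (4.4) and (4.10). For the first term, put $t=\|u-\pi^k\|$ and distinguish two cases.

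If $t\le\|u-u^k\|$, then $3R_{k+1}t\le\epsilon\|u-u^k\|^2+3R_{k+1}^2/\epsilon$. The last summand is $\ll\gamma_kw_k$ by (4.4).

Otherwise $\pi^k=\bar u^k$ and $D_k<\|u^k-\bar u^k\|<2t$. Then $\psi_k^2\ge t\min\{t,t^3\}/9\ge tD_k^3/72$. It follows that
$$\delta_kw_k^2\ge\delta_kK_kR_{k+1}t/72\gg R_{k+1}t .$$
In both cases (4.9) follows. ∎

**Lemma 4.5 (old pieces are inactive).** *If $1\le k<m\le\infty$, then $M_k<F_m$ on $X_m$.*

*Proof.* On $X_m$, (4.8) gives $y_k\le3\epsilon\delta_kw_k$. Hence $E_k\le0$ and $F_k\le\Lambda_k-(1-3\epsilon)G_k$. Also $F_m\ge\Lambda_m-G_m\ge\Lambda_m-\epsilon G_k$. By (4.9),
$$F_m-M_k\ge(\tfrac18-\epsilon)\|u-u^k\|^2+(1-5\epsilon)G_k>0. \qquad ∎$$

**Lemma 4.6 (answers are final).** *Let $k\ge1$. If $p=(u^k,v)\notin X_k$, then $f=f_k$ in a neighborhood of $p$.*

*Proof.* Evaluate all functions at $p$, and omit the index $k$ from $y,w,n,G,\delta,\gamma$. Let $k<m\le\infty$.

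Since $p\notin Z_k$, we have $y>2w$. By (4.8), $y_m\le(1+\epsilon\delta)y$, and so
$$(\tfrac12+\delta_m)y_m^2\le(\tfrac12+\tfrac\delta2+3\epsilon\delta)y^2,\qquad\gamma_my_m\le\epsilon\gamma y .$$
By (4.9), $\Lambda_m\le\Lambda_k+\epsilon G$. Consequently,
$$(F_k-E_k^+)-(F_m-E_m^+)\ge(\tfrac12-3\epsilon)\delta y^2+(1-\epsilon)\gamma y-(1+\epsilon)G\ge G/2. \tag{4.11}$$

We next show that $E_m\le E_k^+$. Put $E=(1+\delta/2)y-n/16$ and $N=\max\{y,n\}$. Since $p\notin Y_k$, we have $N>r_k^2$. By (4.8),
$$E_m\le(1+\tfrac\delta2)(y+w)-\frac{\psi_k-w}{16}\le E+2w+K_k\omega_k\le E+3N/K_k .$$
Let $\vartheta=(1+\delta/2)/(1+\delta)$, so that $1-\vartheta\ge\delta/3$. The two identities
$$E=E_k-\delta y/2=\vartheta E_k-(1-\vartheta)n/16$$
show that $E\le E_k^+-\delta N/48$. As $K_k^{-1}\ll\delta$, we get $E_m\le E_k^+$.

Together with (4.11), this gives $F_m(p)\le F_k(p)-G/2=M_k(p)-G/2$ for all $m>k$. The function $\max\{F_\infty,\sup_{m>k}M_m\}$ is finite and convex, hence continuous. It is therefore smaller than $M_k$ near $p$. ∎

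**Lemma 4.7 (the limit function).** *The function $f$ satisfies* (i) *and* (ii) *of Theorem 4.1.*

*Proof.* We have $f\ge F_\infty\ge\Lambda_\infty$ everywhere. By Lemma 4.5, equality holds on $Z_\infty=\{\Phi_\infty=0\}$, a set that contains $\bar x$. For each $u$, the mapping $v\mapsto\bar v+\psi_\infty(u,v)s^\infty$ is a contraction, so some point $(u,v(u))$ lies in $Z_\infty$. Therefore
$$\min_vf(u,v)=\Lambda_\infty(u)=f(\bar x)+\tfrac12\|u-\bar u\|^2. \tag{4.12}$$

Next,
$$f(x)\ge\Lambda_\infty+E_\infty\ge f(\bar x)+\|v-\bar v\|-\tfrac12\|x-\bar x\|^2 .$$
Hence the directional derivative of $f$ at $\bar x$ dominates the norm of the $v$-component of the direction. So $\partial f(\bar x)$ contains the unit ball of $\{0\}\times\mathbb R^2$.

Conversely, $\|v(u)-\bar v\|=\|s^\infty\|\psi_\infty(u,v(u))$ implies $\|v(u)-\bar v\|=O(\|u-\bar u\|^2)$. The subgradient inequality at $\bar x$, tested at the points $(u,v(u))$, then forces every subgradient to have zero $u$-component.

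Thus $\mathcal V=\{0\}\times\mathbb R^2$, and (4.12) is property (ii). These facts also show that $\bar x$ is the only minimizer. Finally, $\|\bar x\|\le4R_1\le e^{-T}$. ∎

### 4.3. Evading a call

The next lemma is the only step that uses the particular form of $q$, the restriction on $\mu$, and identity (4.5).

**Lemma 4.8.** *Let an admissible sequence be given up to index $k-1$. Let $z,\hat x\in\mathbb R^4$, and let $\mu>0$ be allowed in the setting. There is an admissible $k$-th term such that $p=\operatorname{prox}_{f_k-q,\mu}(z)$ satisfies*
$$p_u=u^k,\qquad p\notin X_k,\qquad\text{and moreover}\qquad\|\bar x^k-\hat x\|\ge R_k/2 .$$

*Proof.* We omit the index $k$ from the scales.

*Step 1: four candidates.* Put $\lambda_l=\mu-\alpha_l$ for $l=1,2$, so that $\lambda_l+1\ge3/4$. Choose $i=2$ if $\mu\ge1/8$, and $i=1$ otherwise. Write
$$\lambda=\lambda_i,\qquad\alpha=\alpha_i,\qquad S=\lambda-\frac{\kappa^2\alpha^2}{\lambda+1}.$$
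In the first case $\lambda\ge1/16$, and in the second $-1/4<\lambda<-1/8$. In both cases,
$$|\lambda|\ge\tfrac1{16},\qquad\lambda+1\le17|\lambda|,\qquad\operatorname{sign}S=\operatorname{sign}\lambda,\qquad|S|\ge|\lambda|/2. \tag{4.13}$$

Let $\varsigma=-\operatorname{sign}\lambda$, and let $e^i$ be the $i$-th unit vector of $\mathbb R^2$. Candidate $j\in\{0,1,2,3\}$ is
$$\bar u^k=\bar u^{k-1}+jRe^i,\qquad\bar v^k=\bar v^{k-1}+j\varsigma be^i,\qquad s^k=s^{k-1}+j\varsigma\sigma e^i .$$
Each candidate determines $F_k$ and $X_k$.

For each candidate, let $\tilde f=\max\{f_{k-1},F_k\}$, let $p=\operatorname{prox}_{\tilde f-q,\mu}(z)$, and set $u^k=p_u$. Then $M_k$ and $F_k$ have the same value and the same subdifferential at $p$. Hence $\partial f_k(p)=\partial\tilde f(p)$, and $p=\operatorname{prox}_{f_k-q,\mu}(z)$.

At most one candidate has $\|\bar x^k-\hat x\|<R/2$. It suffices to show that at most one has $p\in Y_k$, and at most one has $p\in Z_k$.

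If $p\in X_k$, then $\tilde f=F_k$ near $p$, by Lemma 4.5. So
$$g:=\nabla q(p)+\mu(z-p)\in\partial F_k(p),$$
and $g$ is a convex combination of gradients of functions (4.7) active at $p$. Consider two candidates with $p=(u,v)$ and $p'=(u',v')$ in their respective sets $X_k$. Let $\Delta$ denote differences between them, unprimed minus primed. Since both answer the same query $(z,\mu)$, we have for $l=1,2$
$$\lambda_l\Delta u_l-\kappa\alpha_l\Delta v_l+\Delta g_{u_l}=0,\qquad\lambda_l\Delta v_l-\kappa\alpha_l\Delta u_l+\Delta g_{v_l}=0. \tag{4.14}$$

*Step 2: the sets $Y_k$.* If $p\in Y_k$, then $\|p-\bar x^k\|\le2r$. The $u$-derivatives of $\Lambda_k$ and $\psi_k$ at $p$ are thus $O(r)$. By (4.7), $g_u=O(r)$.

Suppose that this happens for both candidates. Then $|\Delta u_i|\ge R-4r$ and $|\Delta v_i|\le3b+4r$. The first equation in (4.14), with $l=i$, gives $|\lambda|(R-4r)\le Cr$. This contradicts (4.2) and (4.13).

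*Step 3: the sets $Z_k$.* If $p\in Z_k$, then $E_k(p)<0$. Differentiating (4.7) with $t=0$ gives
$$g=(u-\bar u^k,0)+O(\gamma+w_k(p)),\qquad v=\bar v^k+\psi_k(p)s^k+O(w_k(p)). \tag{4.15}$$

Suppose that this happens for candidates $j\ne j'$. Let $\Psi$ and $\Psi'$ be their respective values of $\psi_k$ at $p$ and $p'$, labeled so that $\Psi\ge\Psi'$. Put
$$\ell=j-j',\qquad\Theta=b+\sigma\Psi,\qquad w=\omega+\Psi/K .$$
Both tube widths are at most $w$. By (4.2),
$$w\ll\Theta,\qquad R\sqrt\Psi\le R\Theta/\sqrt{b\sigma}\ll\Theta. \tag{4.16}$$
Substituting (4.15) in (4.14) yields
$$(\lambda_l+1)\Delta u_l=\Delta\bar u_l+\kappa\alpha_l\Delta v_l+O(\gamma+w),\qquad\lambda_l\Delta v_l-\kappa\alpha_l\Delta u_l=O(\gamma+w). \tag{4.17}$$
The first equation gives $\|\Delta u\|\le C(R+\|\Delta v\|+w)$. By convexity of $\psi$,
$$0\le\Psi-\Psi'\le\min\{1,\sqrt{2\Psi}\}\big(\|\Delta p\|+4R\big)\le C\big(R\sqrt\Psi+\|\Delta v\|+w\big).$$
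The second relation in (4.15) gives
$$\Delta v=\ell\varsigma\Theta e^i+(\Psi-\Psi')s'+O(w),$$
where $s'$ is the vector $s^k$ of candidate $j'$. As $\|s'\|\ll1$, (4.16) shows that $\|\Delta v-\ell\varsigma\Theta e^i\|\ll\Theta+\|\Delta v\|$. Hence $\Delta v_i$ has the sign of $\ell\varsigma$, and $|\Delta v_i|\ge\Theta/2$.

Now eliminate $\Delta u_i$ from (4.17):
$$S\,\Delta v_i-\frac{\kappa\alpha\,\ell R}{\lambda+1}=O(\gamma+w).$$
By the choice of $\varsigma$, the term $S\Delta v_i$ has the sign of $-\ell$. So the two terms on the left do not cancel. Using (4.13), and absorbing $O(w)$ by (4.16), we obtain
$$\frac{|\lambda|\,b}8+\frac{\kappa R}{16(\lambda+1)}\le C\gamma. \tag{4.18}$$

The left-hand side of (4.18) is at least:

- $R/(16(\mu_{\max}+1))$ in setting (I);
- $\sqrt{bR}/24$ in setting (II), by (4.13) and the arithmetic–geometric mean inequality;
- $b/128$ in setting (III).

In each setting this is a fixed positive multiple of $b^\theta R^{1-\theta}$, which equals $K\gamma$ by (4.5). For large $T$, this contradicts (4.18). ∎

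*Proof of Theorem 4.1.* We build an admissible sequence while simulating the method. After $k-1$ answers, the method has produced an output $x^{k-1}$ and a query $(z^k,\mu_k)$. Apply Lemma 4.8 with this query and $\hat x=x^{k-1}$. Answer with the resulting point $p^k$ and the germ of $f_k-q$ at $p^k$.

Let $f$ and $h$ correspond to the infinite sequence obtained in this way. By Lemmas 4.3 and 4.7, $h$ is finite and convex, and (i) and (ii) hold.

By Lemma 4.6, $h=f_k-q$ near $p^k$. So the germ returned is that of $h$. The optimality condition for the proximal problem is local, so $p^k=\operatorname{prox}_{h,\mu_k}(z^k)$. By induction, the simulated run is the actual run of the method on $h$.

Finally, by (4.6),
$$\|x^{k-1}-\bar x\|\ge R_k/2-4R_{k+1}\ge a_k=\exp(-T\tau^k)\qquad\text{for all }k\ge1. \qquad ∎$$

## 5. Concluding remarks

Under Assumption 2.1, and with matrices of Newton accuracy, PGVU has the best possible local order among deterministic proximal methods in each of the three settings. The bound on the prox-parameters in [9] limits that order to $3/2$. Rule (3.6) raises it to $(5+\sqrt{57})/8$, and no further increase is possible without additional structure.

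Extra smoothness of $L$ does not provide such structure, since $L$ is quadratic in all our examples. The obstruction is the dependence of the bivariate $\mathcal U$-Lagrangian on $g_v$. In particular, the exponent $1/2$ in Lemma 2.2 cannot be increased: a larger one would give PGVU an order above $3/2$ in setting (I).

These are worst-case results. The hard functions have infinitely many pieces, and they place no limit on the rate for partly smooth problems such as $\ell_1$-regularization. The upper bounds are local, and they assume (3.2) without providing a way to compute such matrices. We leave open the optimal orders for randomized methods and for semialgebraic $h$.
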